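# Two-class Multiserver-job Queue Length in Heavy Traffic Can Have Order √n Peaks, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof and Ayhan proposed that the heavy-traffic mean queue length of a multiserver-job system is a bell curve in the job mix, peaking near the mix at which small and large jobs bring equal load. We determine how badly this can fail in First-Come First-Served systems with $n$ servers, Poisson arrivals, and two classes of exponential jobs.

For every $R\ge2$, the largest possible number of peaks that stand a factor $R$ above the valleys on both sides is $\Theta(1+\sqrt{n/\ln R})$. Balanced load can be asymptotically the best mix: the scaled mean queue length can be $1+o(1)$ there and $\Theta(n)$ at a mix on each side. In our examples, small jobs last longer than large jobs.

The proofs rest on an exact formula, with $O(n)$ terms, for the scaled mean queue length of every such two-class system.

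## 1 Introduction

Mixing two kinds of jobs makes a workload more variable, and variability makes queues long. Consider a single server with Poisson arrivals and two exponential classes, with rates $\mu_1$ and $\mu_2$. If class 1 brings a fraction $\beta$ of the load $\rho$, the Pollaczek–Khinchine formula for the queue length $Q$ gives

$$\lim_{\rho\to1}\mathbb E[Q(1-\rho)]=1+\beta(1-\beta)\frac{(\mu_1-\mu_2)^2}{\mu_1\mu_2}.\tag{1}$$

When the rates differ, this curve has one peak, exactly at balanced load.

Jobs in computing clusters also differ in how many servers they hold. The multiserver-job (MSJ) model captures this. Under First-Come First-Served (FCFS) service, a job that does not fit blocks the jobs behind it, so the usable capacity depends on the mix.

Grosof and Ayhan [1] analyzed the MSJ system in which every job needs one server or all $n$, with fixed service rates. They let the load approach the stability boundary and then let $n$ grow. From their asymptotics and from experiments on related systems, they concluded that queue length is again a bell curve with its peak near balanced load. They proposed this as a principle for MSJ workloads with highly variable server needs.

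We ask how far that principle can be extended. We keep their heavy-traffic limit and their two exponential classes, and allow arbitrary server needs and service rates.

Our main finding is that the curve can have order $\sqrt n$ peaks, each at least twice as high as the adjacent valleys, and that no two-class exponential system has more. In the examples, the two classes take turns being the bottleneck as the mix changes, and the queue is long when the bottleneck class is rare.

Our examples have small jobs that last longer than large jobs. They leave the theorems of [1] intact, but rule out a general bell-curve principle. Our upper bound and our exact formula hold for all service rates.

Section 2 discusses prior work, Section 3 defines the model, and Section 4 states the results. Section 5 solves the saturated system. Sections 6 and 7 analyze the two bottleneck regimes, and Section 8 combines them into examples. Section 9 proves the matching upper bound, and Section 10 concludes.

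## 2 Prior work

### 2.1 Stability under FCFS

The stability threshold of an MSJ system is the throughput of its saturated version, an instance of the saturation rule [2]; see [3] for a recent general treatment. Rumyantsev and Morozov [4] found the threshold for a common exponential service rate.

For two classes with different rates, Grosof, Harchol-Balter and Scheller-Wolf [5] proved that the saturated system has a product-form distribution. Comte and Grosof [6] explained this through cuts in a transition graph that includes arrival states. Lemma 5.1 rederives their product form in the notation we need. Olliaro et al. [7] give further results on the two-class saturated system.

The closest precursor of our examples is the observation in [5] that the number of wasted servers varies nonmonotonically with the service rates. Wastage is determined by the mean completion rate. Queue length depends on the fluctuations of the completion process as well.

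### 2.2 Queue length under FCFS

Grosof, Hong, Harchol-Balter and Scheller-Wolf [8] expressed the heavy-traffic mean queue length through a Poisson equation for the saturated system. Grosof and Ayhan solved that equation for needs $1$ and $n$. For needs $1$ and $n/2$ they had no formula and used simulation [1, Section 10.3]. Our formula covers that case.

Hong and Wang [9] give order-sharp waiting times in many-server limits where spare capacity exceeds the largest need. Matrix-geometric methods can evaluate individual two-class systems [10]. To our knowledge, the number of peaks of the queue length curve has not been studied before.

### 2.3 Methods

We borrow three standard ideas. Solving a Poisson equation by partial sums across cuts is classical for birth–death chains [11]. Lemma 7.1 derives concentration from a Stein identity in the manner of Chatterjee [12]. Section 9 uses the log-convexity of sums of exponentials, as in geometric programming [13].

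## 3 Model

### 3.1 Multiserver-job system

A *system* consists of $n$ servers, server needs $1\le k_1\le k_2\le n$, and rates $\mu_1,\mu_2>0$. A class-$i$ job holds $k_i$ servers for an independent $\mathrm{Exp}(\mu_i)$ time. We call class 1 *small* and class 2 *large*.

Arrivals are Poisson with rate $\lambda$, and each job is independently of class $i$ with probability $p_i$, where $p_1+p_2=1$. Jobs start in arrival order, each as soon as it fits. We call $p_1\in(0,1)$ the *mix*.

Let $\mu$ be the stability threshold for the given mix, let $\rho=\lambda/\mu$, and let $Q$ be the stationary queue length. We study the *scaled mean queue length*

$$C=C(p_1):=\lim_{\rho\to1}\mathbb E[Q(1-\rho)].$$

As in [1], this limit is taken before any limit in $n$.

Define $z:=p_1\mu_2/(p_2\mu_1)$, which increases with $p_1$. The fraction $\beta$ of the load brought by small jobs satisfies $\beta/(1-\beta)=k_1z/k_2$. *Balanced load* means $\beta=1/2$.

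For $R\ge2$, a system has $\ell$ *$R$-peaks* if there are mixes $q_0<q_1<\dots<q_{2\ell}$ with

$$C(q_{2i-1})\ge R\max\{C(q_{2i-2}),C(q_{2i})\}\qquad(1\le i\le\ell).$$

The letters $c$ and $K$ denote positive absolute constants, which may change between statements. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also absolute.

### 3.2 Saturated system

In the saturated system, the queue holds an infinite i.i.d. supply of jobs. Its throughput is $\mu$. The *relative completions* from state $s$ are

$$\Delta(s):=\lim_{t\to\infty}\big(\mathbb E_s[\text{completions by time }t]-\mu t\big).$$

Let $Y_d$ be the stationary state just after a completion. We use the following result, which holds for every system above ([8, Theorem 4.2]; see also [1, Section 3.2]):

$$C=1+\mathbb E[\Delta(Y_d)].\tag{2}$$

The right side depends only on the law of the completion process, so we may choose how many waiting jobs the state records. We record the jobs in service and the class of the first waiting job, which we call the *head*.

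Let $\nu_s$ be the completion rate in state $s$. Then $\Delta$ has time-average zero and satisfies

$$\Delta(s)=1-\mu/\nu_s+\mathbb E_s[\Delta(\text{state after the next completion})].\tag{3}$$

## 4 Main results

**Theorem 4.1 (Number of peaks).** *For all $n\ge1$ and $R\ge2$, the maximum number of $R$-peaks among two-class systems with $n$ servers is*

$$\Theta\big(1+\sqrt{n/\ln R}\big).$$

*When $\ln R\le cn$, this order is attained with $k_1=1$, $k_2=\Theta(\sqrt{n\ln R})$ and $\mu_2/\mu_1=\Theta(Rk_2)$.*

*Proof.* The lower bound is Lemma 8.1 and the upper bound is Theorem 9.3. ∎

Intuitively, suppose small jobs are slow and large jobs need $k$ servers. The number of large jobs that fit is a staircase function of the number of small jobs in service. On a horizontal part of the staircase, an extra small job uses an idle server and delays almost nobody. On a vertical part, small jobs are the bottleneck and an extra large job is nearly free.

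There are about $n/k$ stairs. They are visible when $k$ exceeds the fluctuations in the number of small jobs, which can be as small as order $\sqrt n$.

**Theorem 4.2 (Exact formula and range).** *For every two-class system and every mix, $C$ is given by formula (9), which can be evaluated in $O(n)$ arithmetic operations. Moreover,*

$$1\le C\le\frac1{p_1p_2}.$$

*Proof.* See Lemmas 5.2 and 5.3. ∎

The lower bound is the value for the M/M/1 queue. A single system can approach both bounds in turn.

**Theorem 4.3 (Both extremes).** *Let $k_1=1$ and $n\to\infty$.*

*(a) Let $n$ be a multiple of 5, $k_2=2n/5$ and $\mu_2/\mu_1=n^2$. At $\beta=\frac14,\frac12,\frac34$ respectively,*

$$C\sim\frac{15n}2,\qquad C\to1,\qquad C\sim\frac{5n}6.$$

*(b) Let $k_2=\lceil K_0\sqrt{n\ln n}\rceil$ for a large enough constant $K_0$, and let $\mu_2/\mu_1=n$. Along an increasing sequence of $\Omega(\sqrt{n/\ln n})$ mixes, $C$ alternates between*

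$$1+o(1)\qquad\text{and}\qquad\frac{1-o(1)}{p_1p_2}=\Theta\big(\sqrt{n/\ln n}\big).$$

Multiple peaks also occur when the rates do not change with $n$, which is the assumption made in the theorems of [1].

**Theorem 4.4 (Fixed rates).** *Fix a rational $m\ge5$, a number $R\ge2$, and rates with $\mu_2/\mu_1\ge KmR$. For all large enough $n$ such that $n/m$ is an integer, the system with needs $1$ and $n/m$ has at least $\lfloor3m/5\rfloor-1$ $R$-peaks. For $m=11/2$, balanced load is the valley between two of them.*

Theorems 4.3 and 4.4 are proved in Section 8.

## 5 Preliminary Analysis – Saturated System

### 5.1 States and transitions

Let $a$ and $b$ count the small and large jobs in service. Let $b_{\max}(a)$ be the largest $b$ with $k_1a+k_2b\le n$, and define $a_{\max}(b)$ likewise. The head never fits, so there are two kinds of states:

- $H_a$, for $0\le a\le n/k_1$, has $(a,b_{\max}(a))$ in service and a large head.
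- $V_b$, for $0\le b\le n/k_2$, has $(a_{\max}(b),b)$ in service and a small head.

These are the horizontal and vertical steps of a staircase. In every state,

$$n-k_2<k_1a+k_2b\le n.\tag{4}$$

The chain is irreducible. With positive probability, the next jobs in the queue are those of a given target state, and all current jobs complete before any of them.

Number the states $1,\dots,L$, where $L\le2n+2$. List the $H_a$ by increasing $a$ and the $V_b$ by decreasing $b$, and put $H_a$ before $V_b$ exactly when $k_1a+k_2b\le n$. The first state is $H_0$ and the last is $V_0$. Write $H$ and $V$ for the two index sets.

Let $(a_s,b_s)$ count the jobs in service in state $s$, and let $(\tilde a_s,\tilde b_s)$ also include the head. The definition of the order gives

$$\begin{aligned}a_s+1&=\#\{t\in H:t\le s\},&\tilde a_s&=\#\{t\in H:t<s\},\\ b_s+1&=\#\{t\in V:t\ge s\},&\tilde b_s&=\#\{t\in V:t>s\}.\end{aligned}\tag{5}$$

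In particular, $a_s$ is nondecreasing and $b_s$ is nonincreasing. We have $\nu_s=a_s\mu_1+b_s\mu_2$. Let $\alpha_s:=a_s\mu_1/\nu_s$ be the probability that the next job to complete is small.

We describe each transition by a token that moves along this order. *Cut $s$* lies between states $s$ and $s+1$. A token crossing cut $s$ represents $(a_s,b_{s+1})$ in service, with a small head if it moves right and a large head if it moves left. A *draw at $s$* represents $(a_s,b_s)$ in service with a new head about to be revealed. The transition ends where the token stops.

| Event | $s\in H$ | $s\in V$ |
|---|---|---|
| Small job completes in $s$ | move left | draw at $s$ |
| Large job completes in $s$ | draw at $s$ | move right |
| Token reaches $s$ from the left | draw at $s$ | stop |
| Token reaches $s$ from the right | stop | draw at $s$ |
| Draw at $s$ | right with probability $p_1$, else stop | left with probability $p_2$, else stop |

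To check the $H$ column, note that (5) gives $a_s=a_{s-1}+1$ and $b_s=b_{s+1}$. A small completion therefore leaves $(a_{s-1},b_s)$ in service with a large head. A large completion admits the head, and a small head coming from the left fits. Both restore $(a_s,b_s)$ and call for a draw. With $(a_s,b_s)$ in service, a large head is blocked, and a small head is a rightward crossing of cut $s$.

The $V$ column follows in the same way from $a_s=a_{s-1}$ and $b_s=b_{s+1}+1$.

### 5.2 Stationary distributions

Let $\pi_s$ be the distribution of $Y_d$, and let $P_s=\mu\pi_s/\nu_s$ be the time-average distribution. From now on, $S$ has distribution $P$, and we write $a=a_S$, $b=b_S$, $\bar a=\mathbb E[a]$ and $\bar b=\mathbb E[b]$.

In stationarity, cut $s$ is crossed equally often in the two directions. Let $\phi_s$ be the mean number of crossings in one direction per transition, with $\phi_0=\phi_L=0$.

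**Lemma 5.1 (cf. [5, 6]).** *We have*

$$(\phi_{s-1},\phi_s)=\begin{cases}\pi_s\,(\alpha_s,\ p_1)&s\in H,\\ \pi_s\,(p_2,\ 1-\alpha_s)&s\in V.\end{cases}\tag{6}$$

*There are $\gamma_s>0$ not depending on the mix, and normalizing sums $W$ and $Z$, such that*

$$\pi_s=\frac{\gamma_sp_1^{\tilde a_s}p_2^{\tilde b_s}}{W},\qquad P_s=\frac{\gamma_sp_1^{\tilde a_s}p_2^{\tilde b_s}}{\nu_sZ},\qquad\mu=\frac WZ.\tag{7}$$

*Finally, $\mu_1\bar a=p_1\mu$ and $\mu_2\bar b=p_2\mu$. Hence $z=\bar a/\bar b$ and*

$$\pi_s\alpha_s=p_1P_sa_s/\bar a,\qquad\pi_s(1-\alpha_s)=p_2P_sb_s/\bar b.\tag{8}$$

*Proof.* For $s\in H$, only a small completion sends the token left from $s$, so $\phi_{s-1}=\pi_s\alpha_s$. Draws at $s$ then have frequency $\phi_{s-1}+\pi_s(1-\alpha_s)=\pi_s$, so $\phi_s=p_1\pi_s$. The case $s\in V$ is symmetric.

Compare the two expressions that (6) gives for $\phi_s$. Up to a factor independent of the mix, $\pi_{s+1}/\pi_s$ equals $p_1^{\mathbf 1\{s\in H\}}p_2^{-\mathbf 1\{s+1\in V\}}$. With (5), this gives (7).

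In both cases of (6), $\phi_s-\phi_{s-1}=\pi_s(p_1-\alpha_s)$. Summing gives $\sum_s\pi_s\alpha_s=p_1$. The remaining claims follow from $\pi_s\alpha_s=P_sa_s\mu_1/\mu$ and its counterpart for large jobs. ∎

### 5.3 Relative completions

**Lemma 5.2.** *Let $G_s:=\sum_{t\le s}(\pi_t-P_t)$. Then*

$$C=1+\sum_{s=1}^{L-1}\frac{G_s^2}{\phi_s}-\sum_{s=2}^{L-1}\frac{G_{s-1}G_s}{\pi_s}.\tag{9}$$

By (6), all quantities in (9) can be computed in $O(L)$ operations.

*Proof.* Let $\Delta_s^\leftarrow$ and $\Delta_s^\rightarrow$ be the expected values of $\Delta$ at the stopping state, for a token crossing cut $s$ in the indicated direction. Define $\Delta_s^\circ$ likewise for a draw at $s$. Set $\delta_s:=\Delta_s^\leftarrow-\Delta_s^\rightarrow$, with $\delta_0=\delta_L=0$. Wherever the cuts exist, the table gives

$$\begin{aligned}s\in H:&\quad\Delta_s^\leftarrow=\Delta(s),&\Delta_{s-1}^\rightarrow&=\Delta_s^\circ=\Delta(s)-p_1\delta_s,\\ s\in V:&\quad\Delta_{s-1}^\rightarrow=\Delta(s),&\Delta_s^\leftarrow&=\Delta_s^\circ=\Delta(s)+p_2\delta_{s-1}.\end{aligned}$$

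The expectation in (3) is $\Delta_s^\circ+\alpha_s\delta_{s-1}$ for $s\in H$, and $\Delta_s^\circ-(1-\alpha_s)\delta_s$ for $s\in V$. Thus

$$1-\frac\mu{\nu_s}=\begin{cases}p_1\delta_s-\alpha_s\delta_{s-1}&s\in H,\\(1-\alpha_s)\delta_s-p_2\delta_{s-1}&s\in V.\end{cases}\tag{10}$$

Multiplying by $\pi_s$ and using (6) gives $\pi_s-P_s=\phi_s\delta_s-\phi_{s-1}\delta_{s-1}$. Hence $G_s=\phi_s\delta_s$. The relations from the table now give

$$\Delta(s)-\Delta(s+1)=\frac{G_s}{\phi_s}-\mathbf 1\{s\in V\}\frac{G_{s-1}}{\pi_s}-\mathbf 1\{s+1\in H\}\frac{G_{s+1}}{\pi_{s+1}}.$$

By (2) and summation by parts,

$$C-1=\sum_s(\pi_s-P_s)\Delta(s)=\sum_{s<L}G_s\big(\Delta(s)-\Delta(s+1)\big).$$

Substituting the previous display proves (9). ∎

### 5.4 Marginal costs

Formula (9) involves cancellation. We next rewrite it using only nonnegative terms.

Let $s^+$ be the cut that a draw at $s$ can cross first, so $s^+=s$ for $s\in H$ and $s^+=s-1$ for $s\in V$. Let $s^-$ be the other adjacent cut. Define the *marginal costs*

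$$x_s:=1+p_2\delta_s,\quad y_s:=1-p_1\delta_s,\quad x'_s:=\frac\mu{\nu_s}+(1-\alpha_s)\delta_{s^-},\quad y'_s:=\frac\mu{\nu_s}-\alpha_s\delta_{s^-}.$$

Informally, $x$ and $y$ measure the delay caused by one small job and by one large job, in units of $1/\mu$. By definition,

$$p_1x_s+p_2y_s=1,\qquad\pi_s\big(\alpha_sx'_s+(1-\alpha_s)y'_s\big)=P_s.\tag{11}$$

**Lemma 5.3.** *We have*

$$2C=\sum_s\pi_s\big(p_1x_{s^+}^2+p_2y_{s^+}^2\big)+\sum_s\pi_s\big(\alpha_s{x'_s}^2+(1-\alpha_s){y'_s}^2\big).\tag{12}$$

*All marginal costs lie in $[0,1/(p_1p_2)]$, and $1\le C\le1/(p_1p_2)$.*

*Moreover, $C=F/(WZ^2)$, where $F$ is a finite combination of monomials $p_1^ip_2^j$ with $i,j\in\mathbb Z$ and $i+j\le5n+6$. Its coefficients are nonnegative and do not depend on the mix.*

*Proof.* By (9),

$$2(C-1)=\sum_s\big(\phi_{s-1}\delta_{s-1}^2+\phi_s\delta_s^2-2G_{s-1}G_s/\pi_s\big).$$

By (6) and (10), the term with index $s$ equals

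$$\pi_s\big[(1-\mu/\nu_s)^2+p_1p_2\delta_{s^+}^2+\alpha_s(1-\alpha_s)\delta_{s^-}^2\big].$$

Also $\sum_s\pi_s(1-\mu/\nu_s)^2=\sum_s\pi_s(\mu/\nu_s)^2-1$. The two parenthesized expressions in (12) equal $1+p_1p_2\delta_{s^+}^2$ and $(\mu/\nu_s)^2+\alpha_s(1-\alpha_s)\delta_{s^-}^2$. This proves (12).

Next, (10) gives

$$\begin{aligned}s\in H:&\quad y'_s=y_s,&p_2x'_s&=x_{s-1}-p_1x_s,\\ s\in V:&\quad x'_s=x_{s-1},&p_1y'_s&=y_s-p_2y_{s-1}.\end{aligned}\tag{13}$$

Define

$$A_s:=\operatorname{Cov}(a,\mathbf 1\{S>s\})=\sum_{u\le s}P_u(\bar a-a_u)=\sum_{u\le s<t}P_uP_t(a_t-a_u),$$

$$B_s:=-\operatorname{Cov}(b,\mathbf 1\{S>s\})=\sum_{u\le s}P_u(b_u-\bar b)=\sum_{u\le s<t}P_uP_t(b_u-b_t).$$

Using $\phi_s=\sum_{u\le s}\pi_u(p_1-\alpha_u)$ and (8), we obtain

$$\phi_sx_s=\phi_s+p_2G_s=\frac{p_2}{\bar b}B_s,\qquad\phi_sy_s=\phi_s-p_1G_s=\frac{p_1}{\bar a}A_s.\tag{14}$$

Hence $\phi_s=p_1p_2(\bar aB_s+\bar bA_s)/(\bar a\bar b)$, where

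$$\bar aB_s+\bar bA_s=\sum_{u\le s}P_u(\bar ab_u-\bar ba_u)=\sum_{u\le s<t}P_uP_t(a_tb_u-a_ub_t).$$

Now solve the second identity of (11) for the remaining costs, using (8), (13) and (14). For $s\in H$ with $s>1$,

$$a_s\phi_sx'_s=\frac{p_2}{\bar b}\big(\bar aB_s+\bar bA_s-b_sA_s\big)=\frac{p_2}{\bar b}\sum_{u\le s<t}P_uP_t\big[a_t(b_u-b_s)+a_u(b_s-b_t)\big].$$

Symmetrically, for $s\in V$ with $s<L$,

$$b_s\phi_{s-1}y'_s=\frac{p_1}{\bar a}\sum_{u<s\le t}P_uP_t\big[b_u(a_t-a_s)+b_t(a_s-a_u)\big].$$

At the two ends, $x'_1=y_1$ and $y'_L=x_{L-1}$.

In $A_s$, in $B_s$, and in the last two displays, every coefficient of $P_uP_t$ is nonnegative, because $a_s$ is nondecreasing and $b_s$ is nonincreasing. So all costs are nonnegative.

Then (11) gives $x_s\le1/p_1$ and $y_s\le1/p_2$, and (13) bounds the other costs by $1/(p_1p_2)$. In (12) the weights sum to 2, and by (11) so do the weighted first powers of the costs. Jensen's inequality gives $C\ge1$, and the bound on the costs gives $C\le1/(p_1p_2)$.

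Finally, $p_1/\bar a=\mu_1/\mu$ and $p_2/\bar b=\mu_2/\mu$. Each cost in (12) is therefore a fixed nonnegative combination of terms $P_uP_t/(\mu\phi_v)$, for some cut $v$. By (6) and (7), each such term is a constant times $1/Z$ times a monomial of total degree at most $2n+2$. Each weight in (12) is a constant times $1/W$ times a monomial of degree at most $n+2$. This proves the last claim. ∎

### 5.5 Bottleneck shares

Define the *bottleneck shares*

$$J_1:=\sum_s\pi_sp_1x_{s^+},\qquad J_2:=\sum_s\pi_sp_2y_{s^+}.$$

They are nonnegative and sum to 1. Let $T:=p_2\tilde a_S-p_1\tilde b_S$, and write $\operatorname{sd}$ for standard deviation.

**Lemma 5.4.** *We have*

$$\begin{gathered}J_1=-\frac{\operatorname{Cov}(b,T)}{\bar b},\qquad J_2=\frac{\operatorname{Cov}(a,T)}{\bar a},\qquad\sum_s\phi_sx_s=-\frac{p_2\operatorname{Cov}(b,S)}{\bar b},\\ \sum_s\phi_sy_s=\frac{p_1\operatorname{Cov}(a,S)}{\bar a},\qquad\sum_{s\in V}\phi_sy_s=-\frac{p_1\operatorname{Cov}(a,b)}{\bar a},\end{gathered}\tag{15}$$

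$$\operatorname{sd}(T)\le p_2\operatorname{sd}(a)+\operatorname{sd}(b)+1,\qquad\operatorname{sd}(S)\le\operatorname{sd}(a)+\operatorname{sd}(b)+1.\tag{16}$$

*For every function $f$ on the integers,*

$$p_2\,\mathbb E[(a-zb)f(a)]=\mathbb E\big[a\,(f(a)-f(a-1))\,\mathbf 1\{S\in H\}\big].\tag{17}$$

*Proof.* By (5), up to additive constants,

$$\sum_{s\in H}\mathbf 1\{S>s\}=\tilde a_S,\qquad\sum_{s\in V}\mathbf 1\{S>s-1\}=-\tilde b_S,\qquad\sum_{s\in V}\mathbf 1\{S>s\}=-b.$$

Also $\sum_s\mathbf 1\{S>s\}=S-1$. Summing (14) now gives (15), once we use $\pi_s=\phi_s/p_1$ on $H$ and $\pi_s=\phi_{s-1}/p_2$ on $V$.

Again up to constants, $T=p_2a-p_1b-\mathbf 1\{S\in H\}$ and $S=a-b-\mathbf 1\{S\in H\}$. This gives (16).

Summation by parts and (5) give

$$\sum_s(\phi_{s-1}-\phi_s)f(a_s)=\sum_{s\in H}\phi_{s-1}\big(f(a_s)-f(a_s-1)\big).$$

By (6) and (8), $\phi_{s-1}-\phi_s=p_1p_2P_s(a_s-zb_s)/\bar a$ for all $s$, and $\phi_{s-1}=p_1P_sa_s/\bar a$ for $s\in H$. This gives (17). ∎

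## 6 Regime 1: Small jobs are the bottleneck

In Sections 6 and 7, $k_1=1$ and $k_2=k$. Call an integer $j$ *central* if $n/5\le jk\le4n/5$. We examine two families of mixes, specified by their values of $z$:

$$z_j:=\frac{n-jk}{j-1/2}\quad(j\text{ central}),\qquad z'_j:=\frac{n-jk-k/2}{j}\quad(j,\ j+1\text{ central}).$$

At $z_j$, the ray $a=zb$ meets the middle of a vertical part of the staircase. At $z'_j$, it meets the middle of a horizontal part. Directly from the definitions,

$$z_{j+1}<z'_j<z_j,\qquad z_j,\ z'_j\in[k/4,\,8k].\tag{18}$$

Each $s\in V$ directly follows an $H$-state with the same jobs in service, and $p_2\pi_s=\phi_{s-1}=p_1\pi_{s-1}$. So $p_2\mathbb P(S\in V)\le p_1\mathbb P(S\in H)$. Consequently,

$$\mathbb P(S\in V)\le p_1,\qquad\sum_s\phi_s=\sum_{s\in H}\pi_s\alpha_s+\sum_{s\in V}p_1\pi_{s-1}\le2p_1.\tag{19}$$

Our small parameter is

$$\varepsilon:=\frac n{p_2k^2}.$$

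Since $k\le n$, we have $\varepsilon k\ge1$ and $p_2k\ge1/\varepsilon$. Throughout, $\varepsilon_0$ is a sufficiently small absolute constant.

We first show that at $z_j$ the number of small jobs stays close to $n-jk$.

**Lemma 6.1.** *If $z=z_j$ and $\varepsilon\le\varepsilon_0$, then $\operatorname{sd}(a)=O(\varepsilon k)$, $\operatorname{sd}(b)=O(1)$ and $\bar a\ge n/10$.*

*Proof.* Let $U:=a-(n-jk)$, so that $a-zb=U+z(j-\frac12-b)$. By (4), $-k<U+k(b-j)\le0$. Thus $U>0$ implies $b\le j-1$, and $U\le0$ implies $b\ge j$. Therefore

$$U(a-zb)\ge z|U|/2\ge k|U|/8.$$

Apply (17) with $f(a)=U$ and use $a\le n$. This gives $\mathbb E|U|\le8n/(p_2k)=8\varepsilon k$.

Next apply (17) with $f(a)=U|U|$, whose increment is at most $2|U|+1$. This gives

$$\mathbb E[U^2]\le8\varepsilon k(16\varepsilon k+1)=O(\varepsilon^2k^2).$$

The other claims follow from $|b-j|\le1+|U|/k$ and $\bar a\ge n/5-8\varepsilon k$. ∎

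**Theorem 6.2.** *If $z=z_j$ and $\varepsilon\le\varepsilon_0$, then*

$$C\ge\frac{1-K\varepsilon-p_1}{p_1}\quad\text{if }p_1\le\tfrac12,\qquad\qquad C\le K\Big(1+\frac\varepsilon{p_2}\Big)\quad\text{if }p_1\ge\tfrac12.$$

*Proof.* By Lemma 6.1 and (16), $\operatorname{sd}(T)=O(p_2\varepsilon k+1)=O(n/k)$ and $\operatorname{sd}(S)=O(\varepsilon k)$. Applying Cauchy–Schwarz in (15) gives

$$J_2=O(\varepsilon),\qquad\sum_s\phi_sy_s=O(\varepsilon/p_2),\qquad\sum_{s\in V}\phi_sy_s=O(\varepsilon).\tag{20}$$

Suppose $p_1\le1/2$, and let $J'_2:=\sum_s\pi_s(1-\alpha_s)y'_s$. Use (13) on $H$, and (11) and (19) on $V$:

$$J'_2\le\sum_{s\in H}\pi_sy_s+\mathbb P(S\in V)\le2J_2+p_1.$$

In each sum of (12), the small-job terms have total weight $p_1$. Their weighted first powers sum to $1-J_2$ and $1-J'_2$, respectively. By Cauchy–Schwarz,

$$2C\ge\frac{(1-J_2)^2+(1-J'_2)^2}{p_1}\ge\frac{2-6J_2-2p_1}{p_1}.$$

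This proves the first bound.

Now suppose $p_1\ge1/2$. The first sum in (12) is at most $J_1/p_1+J_2/p_2=O(1+\varepsilon/p_2)$.

For the second sum, call $s$ *typical* if $a_s\ge\bar a/2$. By (8), typical states have $\pi_s\ge\pi_s\alpha_s\ge P_s/4$. We bound four contributions.

1. *Atypical states.* Chebyshev's inequality bounds their total probability by $O(\varepsilon^2)$. By (11) and Lemma 5.3, each contributes at most $P_s/(p_1p_2)$. The total is $O(\varepsilon^2/p_2)$.

2. *Small-job terms of typical states.* By (11), $x'_s\le P_s/(\pi_s\alpha_s)\le4$. The total is $O(1)$.

3. *Large-job terms of typical states in $H$.* We have $b_s\le n/k$ and $\bar b=\bar a/z\ge n/(80k)$. So (8) gives $\pi_s(1-\alpha_s)\le80p_2P_s=O(p_2\phi_s)$. Since ${y'_s}^2=y_s^2\le y_s/p_2$, the total is $O(\sum_s\phi_sy_s)=O(\varepsilon/p_2)$.

4. *Large-job terms of states in $V$.* Here $\pi_s(1-\alpha_s)=\phi_s$, and $y'_s\le2y_s$ by (13). The total is at most $(4/p_2)\sum_{s\in V}\phi_sy_s=O(\varepsilon/p_2)$.

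Adding these proves the second bound. ∎

## 7 Regime 2: Large jobs are the bottleneck

At $z'_j$, it is the number of large jobs that hardly moves.

**Lemma 7.1.** *If $z=z'_j$ and $\varepsilon\le\varepsilon_0$, then $\operatorname{sd}(a)\le k$, $\mathbb E[(b-j)^2]\le2e^{-1/(32\varepsilon)}$ and $\bar b\ge n/(10k)$.*

*Proof.* Let $U:=a-(n-jk-k/2)$, so that $a-zb=U+z(j-b)$. By (4), $|U-k(j-b)|\le k/2$. Hence, whenever $b\ne j$, the variable $U$ has the sign of $j-b$ and $|U|\ge k|j-b|/2$. In every state, then, $(a-zb)U\ge U^2$.

Taking $f(a)=U$ in (17) gives $\mathbb E[U^2]\le n/p_2=\varepsilon k^2$, which proves the first claim.

Next take $f(a)=\sinh(tU)$ with $0\le t\le1$. Its increment is at most $et\cosh(tU)$. So $g(t):=\mathbb E[\cosh(tU)]$ satisfies $p_2g'(t)\le ent\,g(t)$, and therefore

$$g(t)\le\exp(2\varepsilon k^2t^2).$$

Choose $t=1/(8\varepsilon k)\le1$. Then $g(t)\le e^{1/(32\varepsilon)}$.

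For $\varepsilon\le1/32$, the function $4\xi^2e^{-\xi/(8\varepsilon)}$ decreases on $\xi\ge1/2$. If $b\ne j$, we may take $\xi=|U|/k$ to get

$$(b-j)^2\le4\xi^2\le e^{-1/(16\varepsilon)}e^{t|U|}\le2e^{-1/(16\varepsilon)}\cosh(tU).$$

Taking expectations proves the second claim. For small $\varepsilon_0$, it implies $\bar b\ge j-\frac12\ge j/2\ge n/(10k)$. ∎

**Theorem 7.2.** *If $z=z'_j$ and $\varepsilon\le\varepsilon_0$, then $C\ge1/(4p_2)$. If also $p_1\le1/2$, then*

$$C\le1+16p_1+\frac{Ke^{-c/\varepsilon}}{p_1}.$$

*Proof.* By Lemma 7.1 and (16), $\operatorname{sd}(T)=O(p_2k)$ and $\operatorname{sd}(S)=O(k)$. By (15), both $J_1$ and $\sum_s\phi_sx_s$ are

$$O\big(\operatorname{sd}(b)\,p_2k^2/n\big)=O\big(\operatorname{sd}(b)/\varepsilon\big)=O(e^{-c/\varepsilon}).$$

Cauchy–Schwarz in the first sum of (12) gives $2C\ge(1-J_1)^2/p_2\ge1/(2p_2)$.

For the upper bound, (6) gives $\phi_{s-1},\phi_s\le\pi_s$. Hence

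$$2|G_{s-1}G_s|/\pi_s\le\phi_{s-1}\delta_{s-1}^2+\phi_s\delta_s^2,$$

and (9) yields $C\le1+2\sum_s\phi_s\delta_s^2$. When $p_1\le1/2$,

$$\delta_s^2=(x_s-y_s)^2\le x_s^2+y_s^2\le x_s/p_1+4.$$

Now apply (19) and the bound on $\sum_s\phi_sx_s$. ∎

## 8 Alternating between the regimes

By (18), the two regimes alternate as the mix increases. There are at least $\lfloor3n/(5k)\rfloor$ central integers. It remains to choose $k$ and the rates.

**Lemma 8.1.** *The lower bound of Theorem 4.1 holds, with the stated parameters when $\ln R\le cn$.*

*Proof.* Let $k=\lceil K_0\sqrt{n\ln R}\rceil$, and suppose that $k\le n$. Take needs $1$ and $k$, and $\mu_2/\mu_1=256Rk$. At every $z_j$ and $z'_j$, (18) gives

$$\frac1{2048R}\le p_1\le\frac1{32R},\qquad\varepsilon\le\frac2{K_0^2\ln R}.$$

In particular, $e^{-c/\varepsilon}/p_1\le2048R^{1-cK_0^2/2}$.

For a large enough absolute constant $K_0$, Theorem 6.2 gives $C\ge1/(2p_1)\ge16R$ at each $z_j$, and Theorem 7.2 gives $C\le2$ at each $z'_j$. Every central $j$ except the first and last therefore yields an $R$-peak. This gives at least $3n/(5k)-3$ peaks, which is $\Omega(\sqrt{n/\ln R})$ when $\ln R\le cn$.

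When $\ln R>cn$, one peak suffices. Take $k_1=k_2=n$, which is a single-server queue. By (1), it has an $R$-peak once $\mu_2/\mu_1$ is large enough. ∎

**Proof of Theorem 4.3.** In part (a), the central integers are 1 and 2, and

$$z_2=k/3,\qquad z'_1=k,\qquad z_1=3k.$$

These are the mixes with $\beta=\frac14,\frac12,\frac34$. At each, $p_1\sim z/n^2=\Theta(1/n)$ and $\varepsilon=O(1/n)$. Theorem 7.2 gives $C\to1$ at $z'_1$. Theorems 6.2 and 4.2 give $C\sim1/p_1\sim n^2/z$ at $z_2$ and $z_1$.

In part (b), (18) gives $p_1=\Theta(k/n)=\Theta(\sqrt{(\ln n)/n})$ and $\varepsilon\le2/(K_0^2\ln n)$, uniformly over all $z_j$ and $z'_j$. For large $K_0$, we have $e^{-c/\varepsilon}\le1/n$. The same three theorems give $C=1+o(1)$ at each $z'_j$ and $C=(1-o(1))/(p_1p_2)$ at each $z_j$. ∎

With fixed rates, large jobs are the rare class, so the peaks and valleys trade places.

**Proof of Theorem 4.4.** Let $r=\mu_2/\mu_1$ and $k=n/m$. For large $n$, (18) shows that at every $z_j$ and $z'_j$,

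$$p_1\ge\frac12,\qquad\frac r{16k}\le p_2\le\frac{4r}k,\qquad\varepsilon\le\frac{16m}r\le\varepsilon_0.$$

Theorem 7.2 gives $C\ge k/(16r)$ at each $z'_j$. Theorem 6.2 gives $C=O(1+mk/r^2)$ at each $z_j$. For large $n$, the ratio of these bounds is $\Omega(r/m)$. This exceeds $R$ when the constant in the theorem is large enough.

So every $z'_j$ is an $R$-peak, and there are at least $\lfloor3m/5\rfloor-1$ of them. For $m=11/2$, the central integers are $2,3,4$, and $z_3=k$ is balanced load. ∎

**Remark.** A valley at balanced load occurs even with needs $1$ and $n$, if $\mu_2=n\mu_1$. Balanced load is then $p_1=1/2$, where $C\le4$ by Theorem 4.2. By [1, Lemmas 5.3 and 5.4], for $n\ge2$ the state $H_1$ has $\pi$-probability $p_1p_2$, and

$$\frac{\mu_1}\mu=\frac{p_2+p_1^n}n+p_2\sum_{i=1}^{n-1}\frac{p_1^i}i.$$

Keeping only that state in the second sum of (12) gives $2C\ge p_1p_2(\mu/\mu_1)^2$. Thus $C=\Omega(n)$ at $p_1=1/n$, and $C=\Omega(n/\ln^2n)$ at $p_2=1/n$.

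## 9 Upper bound on the number of peaks

We return to arbitrary needs and rates. We show that each peak uses up some of the curvature of a convex function, and then bound the curvature available.

Parametrize the mix by $\theta:=\ln(p_1/p_2)$. In this section, primes denote derivatives in $\theta$. Let $D:=5n+6$ and

$$\Psi(\theta):=\ln\big((1+e^\theta)^DWZ^2\big).$$

If $i+j\le D$, then

$$(1+e^\theta)^Dp_1^ip_2^j=e^{i\theta}(1+e^\theta)^{D-i-j}.$$

By (7) and Lemma 5.3, both $e^\Psi$ and $Ce^\Psi$ are therefore nonnegative combinations of functions $e^{i\theta}$ with $i\in\mathbb Z$. It follows that $\Psi$ and $\Psi+\ln C$ are both convex. It also follows that $\Psi'$ and $\Psi''$ are the mean and variance of an integer-valued random variable.

The *interval* of an $R$-peak is the $\theta$-interval $I$ between its two valleys. These intervals have disjoint interiors. Let $v(I)$ be the increase of $\Psi'$ over $I$.

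**Lemma 9.1.** *The interval of an $R$-peak satisfies*

$$\int_I|\Psi'-\kappa|\,d\theta\ge\ln R\quad\text{for every }\kappa\in\mathbb R.\tag{21}$$

*Moreover, $|I|\,v(I)\ge\ln R$ and $v(I)\ge1/8$.*

*Proof.* At the peak, $\ln C$ lies at least $\ln R$ above its chord over $I$. Since $\Psi+\ln C$ is convex, $\Psi$ lies at least $\ln R$ below its own chord there. The same holds for $\Psi-\kappa\theta$, so that function has total variation at least $\ln R$ on $I$. This is (21). Taking $\kappa=\min_I\Psi'$ gives $|I|\,v(I)\ge\ln R$.

Let $\eta(\theta)$ be the distance from $\Psi'(\theta)$ to the nearest integer. An integer-valued variable with mean $\Psi'$ has variance at least $\eta(1-\eta)\ge\eta/2$. Hence $\int_I\eta\le2v(I)$.

Suppose $v(I)<1/8$. If $\eta\ge1/8$ throughout $I$, then $|I|<2$, so $|I|\,v(I)<1/4$. Otherwise $\Psi'$ stays within $1/4$ of a single integer $\kappa$, and $\int_I|\Psi'-\kappa|=\int_I\eta<1/4$. Both cases contradict $\ln R\ge\ln2$. ∎

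Next we show that the curvature is concentrated near two mixes. One is $\theta=0$, where the classes bring equal numbers of jobs. The other is balanced load, which we denote by $\theta^*$. Let

$$d(\theta):=\min\{|\theta|,|\theta-\theta^*|\}.$$

**Lemma 9.2.** *On each component of $\mathbb R\setminus\{0,\theta^*\}$, there is a number $\kappa$ such that*

$$\Psi'(\theta)=\kappa+O\big(1+ne^{-d(\theta)}\big).$$

*Proof.* Write $\mathcal E:=1+ne^{-d}$. We have $(\ln p_1)'=p_2$ and $(\ln p_2)'=-p_1$. So (7) gives $(\ln Z)'=\mathbb E[T]$ and $\bar a'=\operatorname{Cov}(a,T)$. Since $\mu=\mu_1\bar a/p_1$, (15) gives $(\ln\mu)'=J_2-p_2\in[-1,1]$. Using $W=\mu Z$,

$$\Psi'=Dp_1+3(p_2\bar a-p_1\bar b)+O(1).$$

Because $\min(p_1,p_2)\le e^{-|\theta|}$ and $\bar a,\bar b\le n$, this becomes

$$\Psi'=\begin{cases}3\bar a+O(\mathcal E)&\theta<0,\\ D-3\bar b+O(\mathcal E)&\theta>0.\end{cases}$$

We estimate the means using $k_1\bar a/(k_2\bar b)=e^{\theta-\theta^*}$.

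If $\theta<\theta^*$, then $k_1\bar a\le ne^{\theta-\theta^*}$. So $\bar a=O(\mathcal E)$, and (4) gives $\bar b=n/k_2+O(\mathcal E)$.

If $\theta>\theta^*$, then $k_2\bar b\le ne^{\theta^*-\theta}=O(\mathcal E)$.

It remains to estimate $\bar a$ when $\theta^*<\theta<0$. Let $a^*:=a_{\max}(1)+1$, so that $k_1a^*\le n-k_2+k_1$. By (4), $a\ge a^*-1-k_2b$, and hence $\bar a\ge a^*-O(\mathcal E)$.

The states with $a_s\ge a^*$ are $H_{a^*},H_{a^*+1},\dots$, followed by $V_0$. All have $b_s=0$, so $\alpha_s=1$ and $\nu_s$ is nondecreasing along them. By (6), $\pi$ is multiplied by $p_1\le1/2$ from each of these $H$-states to the next, and by $p_1/p_2\le1$ at the last step. Thus $\mathbb P(a=a^*+i)\le2^{1-i}$ for $i\ge0$, and $\bar a\le a^*+O(1)$. ∎

**Theorem 9.3.** *For $R\ge2$, every two-class system with $n$ servers has $O(1+\sqrt{n/\ln R})$ $R$-peaks.*

*Proof.* Cut the line at $0$, $\theta^*/2$ and $\theta^*$. Each cut point is interior to at most one peak interval. So it suffices to count the peak intervals inside one piece. On that piece, $d$ is linear with slope $\pm1$. Take $\kappa$ from Lemma 9.2.

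Where $d\ge\ln n$, the nondecreasing function $\Psi'$ varies by $O(1)$. Each peak interval has $v(I)\ge1/8$, so this region contains $O(1)$ of them.

Where $d\le\ln n$, we have $|\Psi'-\kappa|\le Kne^{-d}$. Let $j_0$ be the least nonnegative integer with $Kne^{-j_0}<\ln R$. By (21), no peak interval lies inside $\{j_0\le d\le\ln n\}$.

For $0\le j<j_0$, suppose the window $\{j\le d\le\min(j+1,\ln n)\}$ contains $N_j$ peak intervals. Their lengths sum to at most 1, and their values $v(I)$ sum to at most $2Kne^{-j}$. By Lemma 9.1 and Cauchy–Schwarz,

$$N_j\sqrt{\ln R}\le\sum_I\sqrt{|I|\,v(I)}\le\sqrt{2Kne^{-j}}.$$

Summing over $j$ gives $\sum_jN_j=O(\sqrt{n/\ln R})$.

Every other peak interval contains in its interior one of the at most $j_0+1$ boundaries between these regions. Since $j_0=O(1+\ln(1+n/\ln R))$, the theorem follows. ∎

## 10 Conclusion

For FCFS multiserver-job systems with two exponential classes, the heavy-traffic queue length curve can have $\Theta(1+\sqrt{n/\ln R})$ peaks of relative height $R\ge2$, and no more. Balanced load can asymptotically attain the smallest scaled queue length of any such system. The bell curve proposed in [1] therefore needs hypotheses beyond high variability in server needs.

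Two questions remain open. Our examples have $\mu_2>\mu_1$, and we have not determined the maximum number of peaks for a given rate ratio, in particular when $\mu_1\ge\mu_2$. Our upper bound also relies on the staircase structure of two classes, so it does not cover mixtures of workloads with more classes.
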